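# Lower bounds for nonlinear eigenvalue formulations of oscillatory spreading speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheel showed how to compute linear spreading speeds of frequency zero as nonlinear eigenvalues, and left the oscillatory case open. We study that case for scalar parabolic equations of even order $n\ge4$ with constant complex coefficients. Consider formulations that are built from the coefficients, their conjugates, and the speed by arithmetic and finitely many eigenvalue problems, and that branch only over the complexified set of marginal speeds. We prove that the smallest matrix size for which such a formulation selects the spreading speed is $2^{\Theta(n^2)}$. At frequency zero, size $n$ suffices. We also show that one integral circumvents the obstruction. A Gramian of the Green's function has its largest real singularity at the spreading speed, and its Taylor coefficients solve Lyapunov equations of size $n-1$.

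## 1 Introduction

A localized disturbance of an unstable state decays pointwise when observed in a sufficiently fast frame. The linear spreading speed $c_{\rm lin}$ is the largest speed at which exponential decay fails. In that frame, the dispersion relation has a double root with $\lambda=i\omega$, and the double root is *pinched*: it arises from the collision of a stable and an unstable spatial root [4, 10]. Double roots solve polynomial equations. Pinching is a global condition, usually checked by separate continuation [17].

Scheel [16] developed an inverse power method that finds singularities of the pointwise Green's function directly. He observed that setting $\lambda=0$ and using the speed $c$ as spectral parameter yields spreading speeds with $\omega=0$. For an equation of order $n$, this requires the invariant subspaces of one $n\times n$ matrix. All singularities of the resulting problem come from double roots, which matters because a power method converges to the nearest singularity whatever its origin. Scheel noted that the case $\omega\neq0$, typical of pattern formation, seems difficult. The recent review [2, §2] reports that no such algorithm is known. We therefore ask:

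> *How large must such an eigenvalue problem be if it is to detect oscillatory spreading?*

We consider scalar equations with complex coefficients. These are real two-component systems, so a method for general systems must handle them.

Our first result, Proposition 2.6, concerns formulations assembled from arithmetic operations and arbitrarily nested eigenvalue problems of size at most $N$. We require that, as functions of the coefficients, their conjugates, and the speed, they branch only over the complexified set of marginal speeds. The least $N$ for which such a formulation selects $c_{\rm lin}$ exceeds $n$ and satisfies

$$3^{\,n^2/6-Cn}\le N\le 2^{(n-1)^2}.$$

For large $n$, every algebraic extension of polynomial size therefore has spurious branch points. The restriction on branching is needed; see Remark 2.7.

Our second result, Proposition 5.1, extends the inverse power method to oscillatory speeds of scalar equations by leaving this algebraic class. It uses an integral to initialize a recursion of fixed length, and needs neither the frequency nor a pinching test.

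Kronecker products and Lyapunov equations are established tools for finding imaginary eigenvalues [9, 15]. Applied directly to double roots, they detect pinched and non-pinched crossings alike. Our lower bound follows the strategy of topological Galois theory [11]. The relations in §3.1 are familiar from the singularity $x^n+y^n$ [1, 14], but we need them in a much smaller parameter space than its versal unfolding. The closest precedent for §3.2 is the exponential bound of Berrick, Gebhardt, and Paris [3] for permutation representations of mapping class groups. Our argument uses only braid and commutation relations.

**Outline.** We define formulations and state the bounds in §2. The lower bound is proved in §3 and the upper bound in §4. We construct the iterative method in §5 and list remaining questions in §6.

## 2 Spreading speeds as nonlinear eigenvalues

### 2.1 Pointwise growth in comoving frames

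Fix an even $n\ge4$, put $m=n-1$, and consider

$$u_t=P(\partial_x)u,\qquad P(\nu)=\kappa\nu^n+\sum_{j<n}a_j\nu^j,\qquad \kappa=-(-1)^{n/2},\quad a\in\mathbb C^n.$$

We call $P$ *unstable* if $\max_{k\in\mathbb R}\operatorname{Re}P(ik)>0$. In a frame of speed $c$, the symbol is $p(\nu)=P(\nu)+c\nu$. The double roots are the critical points $\nu_1,\dots,\nu_m$ of $p$, with critical values $\lambda_j=p(\nu_j)$.

For $\operatorname{Re}\lambda>\max\operatorname{Re}P(i\mathbb R)$, we factor $p-\lambda=\kappa\,p^{\rm s}p^{\rm u}$. The factors are monic of degree $n/2$ and carry the roots with $\operatorname{Re}\nu<0$ and $\operatorname{Re}\nu>0$, respectively. Let $\sigma(P,c)$ be the infimum of those $\theta$ for which the factors extend to $\operatorname{Re}\lambda>\theta$, analytic in $\lambda$ and coprime. This is the largest real part of a pointwise spectral value in the sense of [16]. Set

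$$c_{\rm lin}=\sup\{c:\sigma(P,c)\ge0\}.$$

The factors are algebraic in $\lambda$ and have limits on the line $\operatorname{Re}\lambda=\sigma$. They extend analytically wherever those limits are coprime. Since there are finitely many critical values, the limits must have a common root somewhere on the line. This is a pinched double root.

By a *contour* we mean a simple piecewise smooth curve from $-i\infty$ to $i\infty$ that agrees with $i\mathbb R$ outside a compact set.

**Lemma 2.1 (Stability and contours).**

1. *We have $\sigma<0$ if and only if $\operatorname{Re}p<0$ on some contour. This condition is open in $(a,c)$ and holds for large $c$, locally uniformly in $a$.*
2. *If $P$ is unstable, then $c_{\rm lin}$ is finite and $\sigma(P,c_{\rm lin})=0$.*

**Proof.** (1) Suppose $\operatorname{Re}p\le-\delta<0$ on a contour. The roots on its two sides then give the factorization for $\operatorname{Re}\lambda>-\delta$.

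Conversely, choose $\theta\in(\sigma,0)$ different from all $\operatorname{Re}\lambda_j$. The set $\{\operatorname{Re}p=\theta\}$ consists of $n$ disjoint proper arcs, each traced by a root of one factor. For large $|\operatorname{Im}\lambda|$, the sign of $\operatorname{Re}\nu$ determines the factor. Each arc thus has both ends on the same side of $i\mathbb R$. No arc separates $-i\infty$ from $i\infty$, so some contour avoids them all.

For large $c$, use a contour in $\operatorname{Re}\nu\le0$ that follows $\operatorname{Re}\nu=-1$ over a long interval.

(2) Let $k_0$ maximize $\operatorname{Re}P(ik)$. Then $c=-P'(ik_0)$ is real, and $p'(ik_0)=0$ for this speed. As $\lambda$ increases from $p(ik_0)$, at least two roots leave $ik_0$ in equally spaced directions. By maximality, no direction is vertical. The roots therefore enter both half planes, and $\sigma>0$. Hence $c_{\rm lin}$ is finite, and $\sigma(P,c_{\rm lin})\ge0$ by openness.

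As $c\downarrow c_{\rm lin}$, the factors converge locally uniformly on $\operatorname{Re}\lambda>0$ by Vitali's theorem. By Hurwitz's theorem, the limit of their resultant has no zeros there. Thus $\sigma(P,c_{\rm lin})\le0$. ∎

### 2.2 Marginal speeds and algebraic formulations

We replace $\bar a$ by an independent variable $b$, and write

$$z=(a,b,c)\in\mathbb C^{2n+1},\qquad q(\zeta)=-\Big(\kappa\zeta^n+\sum_{j<n}b_j\zeta^j+c\zeta\Big).$$

With $\mu_1,\dots,\mu_m$ the critical values of $q$, define the polynomial $R$ and the sets

$$R(z)=\prod_{j,k}(\lambda_j-\mu_k),\qquad \Sigma=\{R=0\},\qquad Z=\mathbb C^{2n+1}\setminus\Sigma.$$

At *real points*, where $b=\bar a$ and $c\in\mathbb R$, we have $\mu_k=-\bar\lambda_k$. Thus $\Sigma$ complexifies the condition that some double root is marginal, at any frequency. By Lemma 2.1, $c_{\rm lin}$ is a zero of $R_a(c):=R(a,\bar a,c)$.

**Lemma 2.2 (The marginal set).**

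1. *The polynomial $R$ is irreducible.*
2. *For every $a$ and all large $c$, we have $R_a(c)\ne0$ and $\max_j\operatorname{Re}\lambda_j>0$.*
3. *If a polynomial $W$ is not divisible by $R$, then for almost every $a$ the polynomials $W(a,\bar a,\cdot)$ and $R_a$ have no common zero. In particular, for almost every $a$, each zero of $R_a$ is simple, exactly one factor $\lambda_j-\mu_k$ vanishes there, and $p'$ has simple roots there.*

**Proof.** (1) The equations $p'(\nu)=q'(\zeta)=0$, $p(\nu)=q(\zeta)$ can be solved for $a_1,b_1,a_0$. So $\Sigma$ is the image of an affine space, and is irreducible. Moreover, $R$ is monic in $a_0$ and has distinct roots in $a_0$ at the base point chosen in §3.1. It is therefore not a proper power.

(2) As $c\to\infty$, we have $\nu_j^m\sim-c/(n\kappa)$ and $\lambda_j\sim(1-1/n)c\nu_j$. The limiting directions are equally spaced and invariant under conjugation. Since $m\ge3$ is odd, no two are opposite, and one has positive real part.

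(3) The set $\{R=W=0\}$ has codimension at least two. Its projection to $(a,b)$ lies in a hypersurface, which meets $\{b=\bar a\}$ in a null set. For the last claim, take for $W$ the polynomials $\partial_cR$, $\partial_{a_0}R$, and the discriminant of $p'$. ∎

**Example 2.3 (Marginal speeds above $c_{\rm lin}$).** For large $\eta>0$, the symbol $P(\nu)=\kappa(\nu+\eta)^n-1$ is unstable. We have $\operatorname{Re}P<0$ on a contour in $\operatorname{Re}\nu\le0$ that follows $\operatorname{Re}\nu=-\eta$ over a long interval. This contour works for every $c\ge0$, so $c_{\rm lin}<0$. At $c=0$, all critical values have negative real part. By Lemma 2.2(2), one of them reaches the imaginary axis at some $c_1>0$. These properties persist under perturbation. Hence $R_a$ has a zero $c_1>c_{\rm lin}$ for an open set of unstable equations.

In the next definition, $F$ plays the role of the inverse $\iota^{-1}$ of the matrix pencil in [16].

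**Definition 2.4 (Formulations).** Let $F$ be a vector- or matrix-valued algebraic function of $z$.

- $F$ has *size at most $N$* if its entries lie in a finite tower of field extensions of $\mathbb C(z)$ in which each step has degree at most $N$.
- $F$ is *exact* if it continues meromorphically along every path in $Z$.
- $F$ *selects the spreading speed* if, for almost every unstable $P$, some branch of $c\mapsto F(a,\bar a,c)$ is analytic on $(c_{\rm lin},\infty)$ and has no analytic extension to $c_{\rm lin}$.

Size $N$ permits any finite number of arithmetic operations, linear solves of any dimension, and computations of eigenvalues or spectral projections of $N\times N$ matrices. These operations may be nested. Exactness permits poles anywhere, and the branch may be chosen separately for each equation.

**Example 2.5 (Frequency zero).** The formulation in [16] amounts to taking the projection onto the stable subspace of the companion matrix of $p$, continued from large $c$. It has size at most $n$. All of its singularities, on all sheets, occur where some $\lambda_j=0$. Exactness is the analogue of this property for unknown frequency.

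**Proposition 2.6 (Size of exact formulations).** *Let $N(n)$ be the least size of an exact algebraic function that selects the spreading speed. There is an absolute constant $C$ such that, for all even $n\ge4$,*

$$N(n)>n\qquad\text{and}\qquad 3^{\,n^2/6-Cn}\le N(n)\le2^{(n-1)^2}.$$

**Remark 2.7.** Exactness cannot be omitted. One may compute every double root and evaluate the stable projection at each $\lambda=(\lambda_j-\bar\lambda_j)/2$. This is the traditional procedure of testing all candidates for pinching, and it has size at most $n$. It introduces branching outside $\Sigma$.

## 3 A lower bound from monodromy

We show that small exact formulations have cyclic monodromy. Such formulations cannot distinguish $c_{\rm lin}$ from the speed $c_1$ in Example 2.3.

### 3.1 Loops around marginal speeds

Two group elements *braid* if $sts=tst$. Such elements are conjugate, and they are equal if they also commute. Let $\Lambda$ be the graph on $\{1,\dots,m\}^2$ whose edges join vertices differing by $\pm(1,0)$, $\pm(0,1)$, or $\pm(1,1)$. We call edges of the first two kinds *straight*.

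**Lemma 3.1 (Generators and relations).** *The group $G=\pi_1(Z)$ is generated by loops $t_{jk}$, $(j,k)\in\Lambda$, along each of which $R$ has winding number one. Adjacent generators braid, and non-adjacent generators commute.*

**Proof.** We use the Lyashko–Looijenga theorem [12, Ch. 5]. The map sending $\kappa\nu^n+a_{n-2}\nu^{n-2}+\dots+a_0$ to its unordered critical values is finite, and is a covering over configurations of distinct values. Given a system of cuts, monodromy identifies a fiber with the factorizations of a fixed $n$-cycle into $m$ transpositions. The half twist of two consecutive cuts acts by the Hurwitz move $(x,y)\mapsto(xyx^{-1},x)$.

Choose a base point with $c=a_{n-1}=b_{n-1}=0$ and

$$\lambda_j=-1+ij/n,\qquad \mu_k=1-ik.$$

Choose it so that the monodromy of $p$ at $\lambda_j$, reached from the right, is $(j\ \ j+1)$, and likewise for $q$ at $\mu_k$, reached from the left. Motions of the critical values that keep them distinct lift to paths in $Z$.

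Let $t_{jk}$ be the lift of the full twist about the segment $[\lambda_j,\mu_k]$, in which $\lambda_j$ travels along the segment, circles $\mu_k$, and returns. The lift is closed, because this motion is contractible once the $\mu$'s are forgotten. Its winding number is one.

*Generation.* The line $a_0\mapsto a_0+s$ meets $\Sigma$ at the $m^2$ distinct points $s=\mu_k-\lambda_j$, all with $\operatorname{Re}s=2$. Since $R$ is monic of degree $m^2$ in $a_0$, the Zariski–van Kampen theorem [5, Ch. 4] shows that straight loops from $s=0$ around these points generate $G$. Such a loop translates all the $\lambda$'s by $s$. Scale the displacement of each $\lambda_{j'}$, $j'\ne j$, down to zero. No collision occurs if the final circle is small, since $\operatorname{Re}s>0$ away from the endpoints and the points $\mu_k-\lambda_j$ are distinct. The result is $t_{jk}$.

*Equal $k$.* Let $h$ be the half twist exchanging $\lambda_j$ and $\lambda_{j'}$ along an arc that follows their segments toward $\mu_k$ and passes just short of $\mu_k$. Complete the two segments to a system of cuts in which they are consecutive. Put $e=3$ if $|j-j'|=1$, and $e=2$ otherwise.

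The cube of the Hurwitz move fixes a pair exactly when it braids, and the square exactly when it commutes. So $h^e$ fixes the factorization and lifts to a closed loop. Shrinking the arc to a point deforms this loop within $Z$. By finiteness of the critical value map, it ends up in a small ball contained in $Z$. The lift of $h^e$ is therefore trivial in $G$.

In the braid group of the three points $\lambda_j,\lambda_{j'},\mu_k$, conjugation by $h$ acts on the two full twists by a Hurwitz move. The $e$-th power of that move thus fixes the pair $t_{jk},t_{j'k}$ in $G$. This is the claimed relation. The case of equal $j$ is symmetric.

*Remaining pairs.* Let $x=t_{jk}$, $y=t_{j'k'}$, and $w=t_{j'k}$, with $j<j'$. If $k>k'$, the segments of $x$ and $y$ are disjoint, so they commute.

If $k<k'$, the segments cross. Push the first along the second and over $\lambda_{j'}$. This gives the standard pure braid relation that $u=w^\epsilon xw^{-\epsilon}$ commutes with $y$, for one sign $\epsilon=\pm1$. If $j'-j\ge2$ or $k'-k\ge2$, then $w$ commutes with $x$ or with $y$, and hence $x$ and $y$ commute. Otherwise $w$ braids with $x$, $u$, and $y$. Then $x=w^{-\epsilon}uw^\epsilon=u^\epsilon wu^{-\epsilon}$, and conjugating the pair $(w,y)$ by $u^\epsilon$ shows that $x$ and $y$ braid. ∎

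### 3.2 Permutation representations

For a tree $T$, the Artin group $A(T)$ has one generator per vertex. Adjacent generators braid and all other pairs commute. A prime denotes the commutator subgroup.

**Lemma 3.2 (Collapse and twisting).** *Let $\Gamma$ be $G$ or the Artin group of a tree. In the latter case, regard all edges as straight.*

1. *A homomorphism from $\Gamma$ under which the ends of a straight edge commute has cyclic image.*
2. *Let $\varphi:\Gamma'\to H$ be a nontrivial homomorphism. Let $T$ be an induced subtree containing a straight edge, and let $t$ be a vertex neither in nor adjacent to $T$. Then $s\mapsto\varphi(st^{-1})$ defines a homomorphism $A(T)\to H$ under which no adjacent generators commute.*
3. *The group $G'$ is perfect.*

**Proof.** (1) The two ends have the same image. A generator adjacent to one vertex with this image, and non-adjacent to another, both braids and commutes with that image. So it has the same image. This propagates through a tree. In $\Lambda$, it propagates along the row or column of the edge, and then to neighboring rows or columns because $m\ge3$.

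(2) All generators are conjugate, so $st^{-1}\in\Gamma'$ and $\Gamma=\Gamma'\langle t\rangle$. The elements $st^{-1}$ satisfy the relations of $A(T)$. Suppose two adjacent images commute. By the proof of (1), all images coincide. Then $\ker\varphi$ contains $g=s_1s_2^{-1}$ for a straight edge $\{s_1,s_2\}$. By (1), the normal closure of $g$ in $\Gamma$ is $\Gamma'$. Since $t$ commutes with $g$, this is also its normal closure in $\Gamma'$. So $\varphi$ is trivial, a contradiction.

(3) The elements $t_{13},t_{12},t_{22},t_{21}$ satisfy the relations of the braid group on five strands, whose commutator subgroup is perfect [7]. They therefore commute in $G/G''$, which is cyclic by (1). ∎

A *$k$-comb* consists of a tree, its *core*, and $k$ further edges $\{\alpha_i,\beta_i\}$, its *teeth*. Each $\alpha_i$ is joined to one core vertex $u_i$, and the $u_i$ are distinct.

**Proposition 3.3 (Actions of combs).** *If the Artin group of a $k$-comb acts on $N$ points with nonabelian image, then $N\ge3^{k-2}$.*

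**Proof.** We use an elementary observation; compare [3, Lemma 1.2].

$$\text{If $s,t$ braid, $s$ moves $x$, and $t$ fixes $x$, then $t$ moves $sx$ and $s$ fixes $tsx$.}\tag{3.1}$$

Indeed, $stsx=tstx=tsx$. If $tsx=sx$, this would say that $s$ fixes $sx$, and hence $x$. Note also that applying a permutation that commutes with $s$ does not change whether $s$ fixes a point.

The claim is clear for $k\le3$, and we argue by induction. By Lemma 3.2(1), no adjacent generators commute. We may thus prune the core until a tooth, say the $k$-th, is attached at a leaf $u_k$ of the core.

Deleting $u_k,\alpha_k,\beta_k$ leaves a $(k-1)$-comb $T_0$. The action of $A_0=A(T_0)$ commutes with that of $K=\langle\alpha_k,\beta_k\rangle$. Choose $x$ with $\alpha_kx\ne\beta_kx$. Then $K$ is nonabelian on $Kx$. All $K$-orbits in $A_0Kx$ are isomorphic to $Kx$, so they have at least three points.

*Case 1: $A_0'$ permutes these orbits nontrivially.* By induction, $N/3\ge3^{k-3}$.

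*Case 2: $A_0'$ preserves $Kx$ and moves $x$.* Its image $H$ on $Kx$ centralizes a transitive group. So $H$ acts freely and $|H|\le N$. Apply Lemma 3.2(2) with $t=\beta_1$ to the tree $T_0$ without its first tooth. The remaining teeth give $k-2$ pairwise commuting nonabelian subgroups $H_i\le H$. The kernel of $\prod H_i\to H$ lies in the product of their centers, and each center has index at least four. Hence $N\ge4^{k-2}$.

*Case 3: $A_0'$ fixes $x$.* Discard the first tooth and replace every remaining generator $s$ by $s\beta_1^{-1}$, keeping its name. The relations persist. The generators in $T_0$ now fix $x$, while at least one of $\alpha_k,\beta_k$ moves $x$.

We first find a point $y$ that is moved by $u_k$ and fixed by the generators in $T_0$. If $u_k$ moves $x$, take $y=x$. Otherwise, take $y=\alpha_kx$ if $\alpha_k$ moves $x$, and $y=\alpha_k\beta_kx$ if not. These choices work by (3.1).

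Root the core at $u_k$. Starting from $y$, apply every core generator once, parents before children. A generator in $T_0$ fixes the current point until its parent is applied. By (3.1), it then moves the current point, and continues to do so until it is itself applied. We arrive at a point $y'$ that is moved by $\alpha_i$ and fixed by $\beta_i$ for all $2\le i\le k-1$.

Consider the points

$$g_2\cdots g_{k-1}y',\qquad g_i\in\{1,\ \alpha_i,\ \beta_i\alpha_i\}.$$

By (3.1), the three choices of $g_i$ give a point moved by $\alpha_i$ only, by both $\alpha_i$ and $\beta_i$, and by $\beta_i$ only. Different teeth commute, so these $3^{k-2}$ points are distinct. ∎

**Lemma 3.4 (A large comb).** *For large $n$, the graph $\Lambda$ contains an induced comb with $n^2/6-O(n)$ teeth and a straight edge, which avoids $(1,1)$ and its neighbors.*

**Proof.** Use the coordinates $(h,d)=(j+k,j-k)$. Neighbors then differ by $(\pm1,\pm1)$ or $(\pm2,0)$. For each multiple $l$ of $12$ with $12\le l\le2m-12$, the vertices with $h\in\{l,l+1\}$ form an induced path of straight edges.

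Whenever it fits in $\Lambda$, attach the tooth $(l+3,d),(l+5,d)$ to $(l+1,d)$, and the tooth $(l-2,d),(l-4,d)$ to $(l,d)$. This gives mutually non-adjacent induced combs.

To join consecutive combs, add the vertex $(l+7,1)$ and delete the tooth containing $(l+8,2)$. The only remaining neighbors of the new vertex are $(l+5,1)$ and $(l+8,0)$. We count their two teeth as part of the core.

The paths contain $m^2/6-O(m)$ vertices, and all but $O(1)$ vertices of each path carry a tooth. Every vertex used has $h\ge8$. ∎

### 3.3 Proof of the lower bounds in Proposition 2.6

Let $F$ be exact, of size at most $N$, and select the spreading speed. Its monodromy group $\Gamma$ is the Galois group of its normal closure over $\mathbb C(z)$. By exactness, $\Gamma$ is a quotient of $G$.

*The group $\Gamma$ is nonabelian.* Otherwise, by Lemma 3.1, the monodromy depends only on the winding number of $R$ modulo some $\ell$. Then

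$$F=\sum_{i=0}^{\ell-1}F_i\,R^{i/\ell}$$

with rational $F_i$. Write each nonzero entry of $F_i$ as $R^e$ times a quotient of polynomials not divisible by $R$. By Lemma 2.2(3), for almost every $a$, the corresponding term has order exactly $e+i/\ell$ at every zero of $R_a$. Terms with different $i$ cannot cancel. So either every branch is analytic at every zero of $R_a$, or every branch is singular at every zero. For the open set of equations in Example 2.3, selection requires a branch that is singular at $c_{\rm lin}$ and analytic at $c_1$. This is a contradiction.

*A simple quotient acts on at most $N$ points.* By Lemma 3.2(3), $\Gamma'$ is nontrivial and perfect. It has a nonabelian simple quotient $Q$, which is a composition factor of $\Gamma$.

Pass to normal closures in the tower defining $F$. Each step is then the splitting field of finitely many polynomials of degree at most $N$, so its group embeds in a power of $S_N$. It follows that $Q$ is a quotient of a subgroup $H\le S_N$. Take $H$ minimal. The stabilizer of a point moved by $H$ then maps onto a proper subgroup of $Q$ of index at most $N$. Hence $Q$ embeds in $S_N$. We conclude that $N\ge5$ and that there is a nontrivial homomorphism $G'\to S_N$.

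*Conclusion.* Apply Lemma 3.2(2) with $t=t_{11}$ to the comb of Lemma 3.4. Proposition 3.3 gives $N\ge3^{n^2/6-O(n)}$, and enlarging $C$ covers small $n$.

For $n\ge6$, apply the same lemma to the path $j+k\in\{n,n+1\}$, which has $2n-3$ vertices. This gives a noncyclic action of the braid group on $2n-2$ strands. Every action of the braid group on $r\ne4$ strands on fewer than $r$ points has cyclic image [13]. So $N\ge2n-2>n$. For $n=4$, we already have $N\ge5$. ∎

## 4 An exact formulation of exponential size

We prove the upper bound in Proposition 2.6 by recording the pinching condition as a linking number modulo two.

*The function $F$.* For $z\in Z$, the curve

$$\mathcal C_z=\{(\nu,\zeta)\in\mathbb C^2:p(\nu)=q(\zeta)\}$$

is smooth and meets the line at infinity transversally in $n$ fixed points. These curves form a locally trivial family with first Betti number $(n-1)(n-2)+(n-1)=m^2$. The groups $H^1(\mathcal C_z;\mathbb F_2)$ thus form a covering $\mathcal Y\to Z$ of degree $2^{m^2}$.

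By the Riemann existence theorem [8, Exp. XII], $\mathcal Y$ is an affine variety, finite over $Z$. Let $F$ be a list of generators of its coordinate ring, multiplied by a power of $R$ so that they are integral over $\mathbb C[z]$. Then $F$ is locally bounded over $\mathbb C^{2n+1}$ and separates the points of each fiber. On each component of $\mathcal Y$, it defines an exact algebraic function of size at most $2^{m^2}$.

*An analytic branch.* At a real point with $\sigma<0$, choose a contour $\gamma$ with $\operatorname{Re}p<0$. For all $z$ in a small complex ball, we have $\operatorname{Re}p<0$ on $\gamma$ and $\operatorname{Re}q>0$ on $\bar\gamma$. The properly embedded plane $\gamma\times\bar\gamma$ is therefore disjoint from $\mathcal C_z$. Linking with it defines a class $\xi_z\in H^1(\mathcal C_z;\mathbb F_2)$, and so a section of $\mathcal Y$ over the ball minus $\Sigma$. The function $F(\xi_z)$ is single valued and bounded. It thus extends analytically across $\Sigma$.

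By the maximum principle, the components of $\{\operatorname{Re}p<0\}$ are simply connected. So at a real point, any two choices of $\gamma$ are homotopic within that set and give the same class. The local sections therefore agree on overlaps. The real points with $c>c_{\rm lin}$ form a connected set by Lemma 2.1(1), where we put $\sup\emptyset=-\infty$. Hence the sections lie in one component of $\mathcal Y$, to which we restrict $F$. For each equation, we obtain a branch that is analytic on $(c_{\rm lin},\infty)$.

*The singularity at $c_{\rm lin}$.* Let $P$ be unstable and generic in the sense of Lemma 2.2(3). Near the pinched double root at $c_{\rm lin}$, choose conjugate Morse coordinates $x,y$ such that, for real $c$,

$$p=\lambda(c)+x^2,\qquad q=-\overline{\lambda(c)}-y^2.$$

For a small fixed $r>0$, the roots $x=\pm r$ of $p=\lambda(c)+r^2$ belong to different factors at $c=c_{\rm lin}$. The same holds for slightly larger $c$, by the convergence shown in Lemma 2.1. As $r$ decreases, the roots stay in different factors as long as $\operatorname{Re}\lambda(c)+r^2\ge0$. Since $\sigma<0$, it follows that $\operatorname{Re}\lambda(c)=-\varepsilon<0$, and that the segment $[-\sqrt\varepsilon,\sqrt\varepsilon]$ joins a stable root to an unstable root.

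We may take $\gamma$ transverse to this segment. It then crosses the segment an odd number of times, and it meets the local real $x$-axis nowhere else. The vanishing cycle $\delta\subset\mathcal C_z$ bounds the real disc $x^2+y^2\le2\varepsilon$. The intersections of this disc with $\gamma\times\bar\gamma$ are the ordered pairs of crossings, so their number is odd. Hence $\xi_z(\delta)=1$.

By the Picard–Lefschetz formula [1], a loop of $c$ around $c_{\rm lin}$ adds the functional $\langle\,\cdot\,,\delta\rangle$ to $\xi_z$. This functional is nonzero modulo two. Indeed, all vanishing cycles are equivalent under monodromy because $\Sigma$ is irreducible. Two of them intersect once, as one sees by unfolding the cusp that occurs when a degenerate critical point of $p$ shares its value with a simple critical point of $q$.

So $F(\xi_z)$ is branched at $c_{\rm lin}$. This completes the proof of Proposition 2.6. ∎

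## 5 An inverse power method based on Gramians

### 5.1 Lyapunov equations for Taylor jets

For $0\le j\le n-2$, let

$$v_j(t;c)=\frac1{2\pi i}\int_{i\mathbb R}\nu^je^{tp(\nu)}\,d\nu.$$

These are the spatial derivatives of the temporal Green's function along the ray $x=ct$. For $c>c_{\rm lin}$, define

$$X(c)=\int_0^\infty t\,vv^*\,dt,\qquad Y(c)=\int_0^\infty t^2\,vv^*\,dt,\qquad f(c)=\operatorname{tr}X(c)>0.$$

Deforming to a contour from Lemma 2.1 gives $|v|\le Ct^{-1+1/n}e^{-\delta t}$, uniformly in a complex neighborhood of $c$. So the integrals converge and are analytic in $c$. For complex $c$, adjoints are understood as analytic continuations from the real axis.

Divide $\nu^jp=h_jp'+r_j$, with $\deg r_j\le n-2$. Let $M$, $D$, and $B$ be the $m\times m$ matrices whose $j$-th rows hold the coefficients of $r_j$, of $h_j'$, and of $\nu^{j+1}\bmod p'$. Thus $B$ is the companion matrix of $p'$, and $M=p(B)$ has eigenvalues $\lambda_j$. Integration by parts gives

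$$\partial_tv=(M-D/t)v,\qquad \partial_cv=tBv.$$

Integrating $\partial_t(t^2vv^*)$ over $(0,\infty)$, and differentiating $X$, we find

$$MY+YM^*=DX+XD^*-2X,\qquad X'=BY+YB^*.\tag{5.1}$$

This is a Picard–Fuchs system of the kind classical for exponential integrals [1]. The first equation determines $Y$ whenever $R_a(c)\neq0$.

Giving $\nu,a_j,c$ the weights $1,n-j,n-1$ shows that $D$ is independent of $c$, that $B$ is affine in $c$, and that $M$ is at most quadratic. Expand at $c_0>c_{\rm lin}$ with $R_a(c_0)\ne0$. Writing subscripts for Taylor coefficients, with $Y_{-1}=Y_{-2}=0$, we obtain

$$\begin{aligned}
M_0Y_k+Y_kM_0^*&=DX_k+X_kD^*-2X_k-\sum_{l=1}^2\big(M_lY_{k-l}+Y_{k-l}M_l^*\big),\\
(k+1)X_{k+1}&=\sum_{l=0}^1\big(B_lY_{k-l}+Y_{k-l}B_l^*\big).
\end{aligned}\tag{5.2}$$

Given the integral $X_0=X(c_0)$, each step requires one Lyapunov equation of size $n-1$. With $f_k=\operatorname{tr}X_k$, the numbers $f_k/f_0$ are precisely the inverse power iterates of [16] for the scalar pencil $\iota=1/f$.

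### 5.2 Convergence

Call $c_{\rm lin}$ *nondegenerate* if, at that speed, $p'$ has simple roots, and $\lambda_j+\bar\lambda_k=0$ occurs only with $j=k$ and $\operatorname{Re}\nu_j\neq0$. Since $d\lambda_j/dc=\nu_j$, this holds for almost every unstable $P$ by Lemma 2.2(3). The definition allows the pair of frequencies $\pm\omega$ of a real equation.

**Proposition 5.1 (Inverse power method at arbitrary frequency).** *Let $P$ be unstable, with real or complex coefficients. Let $\rho(c_0)$ denote the radius of convergence of $f$ at $c_0>c_{\rm lin}$.*

1. *The function $f$ is analytic on $(c_{\rm lin},\infty)$, and $f(c)\to\infty$ as $c\downarrow c_{\rm lin}$. It continues analytically along every path that avoids the zeros of $R_a$.*
2. *For $0<\tau<1$, the restarts $c_{l+1}=c_l-\tau\rho(c_l)$ decrease to $c_{\rm lin}$ from every $c_0>c_{\rm lin}$. For all large $l$, the only singularity on the circle of convergence at $c_l$ is $c_{\rm lin}$.*
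3. *If $c_{\rm lin}$ is nondegenerate and is the only singularity on the circle of convergence at $c_0$, then*
$$c_0+f_k/f_{k+1}=c_{\rm lin}+O(k^{-2}).$$

**Remark 5.2.** These statements assume exact data, and (2) uses the limiting growth rate $\rho^{-1}=\limsup|f_k|^{1/k}$. Errors in $X_0$ or in (5.2) may excite solutions of (5.1) that are singular at non-pinched speeds. We do not analyze this effect.

**Proof.** (1) Analyticity was shown above, and continuation follows from the linear system (5.1). Suppose $f$ is bounded along a sequence $c\downarrow c_{\rm lin}$. By Fatou's lemma, $\int t|v|^2dt<\infty$ at $c=c_{\rm lin}$. By Cauchy–Schwarz, the Laplace transform $\hat v$ is then analytic in $\operatorname{Re}\lambda>0$, and

$$|\hat v(\lambda_*+r)|=O\big(\sqrt{\log(1/r)}\big),\qquad r\downarrow0,\tag{5.3}$$

where $\lambda_*\in i\mathbb R$ is the value at a pinched double root $\nu_*$.

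Write $1/(\lambda-p)=g^{\rm s}/p^{\rm s}+g^{\rm u}/p^{\rm u}$, with numerators of degree less than $n/2$. For large $\operatorname{Re}\lambda$, the residue theorem identifies $\hat v_j$ with the coefficient of $\nu^{-j-1}$ in the expansion of $g^{\rm s}/p^{\rm s}$ at infinity. By analyticity, this holds throughout $\operatorname{Re}\lambda>0$.

So $\hat v$ is algebraic in $\lambda$, and (5.3) forces it to be bounded as $r\downarrow0$. The coefficients of $g^{\rm s}$ are polynomials in those of $p^{\rm s}$ and in $\hat v_0,\dots,\hat v_{n/2-1}$, so they are bounded too. At a root of $p^{\rm s}$, we have $-\kappa g^{\rm s}p^{\rm u}=1$. Letting that root tend to $\nu_*$ gives $0=1$, a contradiction.

(2) By (1), $0<\rho(c)\le c-c_{\rm lin}$, and $\rho$ is bounded below on compact subsets of $(c_{\rm lin},\infty)$. So $c_l$ decreases, and its limit must be $c_{\rm lin}$. Since $R_a$ has finitely many zeros, $c_{\rm lin}$ is eventually strictly closer to $c_l$ than all the others.

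(3) Put $\varepsilon=c-c_{\rm lin}$. The vectors $e_j=(1,\nu_j,\dots,\nu_j^{n-2})^T$ diagonalize $B$ and $M$. The dual basis consists of the Lagrange polynomials $\ell_j=p'/((\nu-\nu_j)p''(\nu_j))$. Dividing $\ell_jp$ by $p'$ gives the quotient

$$\frac{p-\lambda_j}{(\nu-\nu_j)p''(\nu_j)},$$

whose derivative at $\nu_j$ is $1/2$. So the diagonal entries of $D$ in this basis equal $1/2$.

In the basis $e_je_k^*$, the two operators acting on $Y$ in (5.1) have eigenvalues $\lambda_j+\bar\lambda_k$ and $\nu_j+\bar\nu_k$. The latter is the $c$-derivative of the former. At $\varepsilon=0$, let $\Pi$ be the projection onto those $e_je_j^*$ with $\operatorname{Re}\lambda_j=0$. The equation for $X$ has a simple pole with residue

$$\mathcal RX=\Pi(DX+XD^*-2X).$$

The computation of the diagonal of $D$ gives $\mathcal R\Pi=-\Pi$, and hence $\mathcal R^2=-\mathcal R$. So the residue is diagonalizable, with eigenvalues $-1$ and $0$. The normal form at a regular singular point yields

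$$X=\Phi(\varepsilon)\big(\varepsilon^{-1}W_1+\log\varepsilon\;\mathcal NW_1+W_0\big).$$

Here $\Phi$ is analytic with $\Phi(0)=\mathrm{id}$, the map $\mathcal N$ is linear and constant, and $W_0,W_1$ are constant matrices.

By (1), $W_1\neq0$. As the limit of $\varepsilon X$, it is positive semidefinite and so has positive trace. Thus $f$ is the sum of a nonzero simple pole, an analytic multiple of $\log\varepsilon$, and an analytic function. Singularity analysis [6, Ch. VI] gives

$$f_k=d_0(c_{\rm lin}-c_0)^{-k}\big(1+d_1/k+O(k^{-2})\big),\qquad d_0\ne0.$$

Taking ratios proves the claim. ∎

## 6 Summary and outlook

The formulation of steady spreading speeds in [16] is small, algebraic, and free of spurious branch points. For oscillatory spreading in complex scalar equations of high order, these three properties are incompatible: keeping the last two requires size $2^{\Theta(n^2)}$. An integral over the Green's function gives a small formulation whose singularities in $c$ all lie on the marginal set.

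We have not determined the constant in the exponent, or the exact value of $N(4)$. The lower bound uses complex coefficients, and we do not claim it for formulations designed only for real scalar equations. On the algorithmic side, it remains to extend (5.2) to systems and to study its behavior in finite precision.
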